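# Objective bounds from relaxed decision diagrams: a power law and the price of a node

Claude

*Autonomous unpublished manuscript*

**Abstract** Relaxed decision diagrams give up part of the objective bound in exchange for a smaller width. This paper asks how much must be given up, in the worst case, when an exact binary decision diagram of width $W$ is replaced by the best relaxed diagram of a smaller width. We consider problems with $n$ binary variables and a linear objective, under a fixed variable ordering and with arc values given by the objective coefficients. Let $G$ be the gap between the optimal value and the trivial bound. For integer coefficients and any $0<\alpha<1$, width $O(\alpha^{-2}W^\alpha\log(nG))$ suffices to improve the trivial bound by $G^\alpha/8$, and the exponent of $W$ is best possible. For $\log^2 n\le W\le n^{1/5}$, lowering the width by one costs a $\Theta(\log^2 n/W)$ fraction of the gap in the worst case, and halving the width divides the improvement by $2^{\Theta(\log n/\log W)}$.

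**Keywords** Decision diagrams · Discrete optimization · Relaxation bounds · Worst-case analysis

## 1 Introduction

A *relaxed decision diagram* encodes a superset of the feasible solutions to a discrete optimization problem, so its longest path bounds the optimal value [2, 5, 7]. The maximum width controls the strength of this bound. Experiments suggest that a small fraction of the exact width often goes a long way. For example, Hooker [11] reports that for job sequencing a relaxation with less than a tenth of the exact width can attain the optimal value.

Bergman and Cire [4] began a general theory of such approximations, with two measures of quality. For the number of solutions in a binary decision diagram (BDD), their Theorems 5 and 6 give guarantees in terms of the exact width $W$ and the allowed width $w$. For the objective bound, their Theorem 7 uses the threshold diagrams of Behle [3], whose width is linear in the bound to be certified, and $W$ plays no role. This paper studies the combination that they leave untouched: *how good a bound can width $w$ guarantee, given that width $W$ is exact?*

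We present three contributions, all for a fixed variable ordering and arc values given by the objective coefficients.

1. **A power law.** Suppose the coefficients are integers and the optimum lies at distance $G$ from the trivial bound. Then a width of $W^\alpha$, times a logarithmic factor, covers a distance of order $G^\alpha$. A threshold diagram needs a width of order $G^\alpha$ for the same task, and $G$ can be an arbitrarily large power of $W$. The exponent of $W$ cannot be lowered.

2. **The price of a node.** For $\log^2n\le W\le n^{1/5}$, passing from width $W$ to $W-1$ loses a $\Theta(\log^2 n/W)$ fraction of $G$ in the worst case. A single counter would suggest $1/W$. In particular, one node can be worth a constant fraction of $G$ in a diagram of width about $\log^2 n$.

3. **The tradeoff for general widths.** In the same range of $W$, we determine the logarithm of the worst-case loss up to a constant factor for every $2\le w<W$, except when $\log n<W-w<\log^{3/2}n$. There our estimates differ by a factor $O(\log\log n)$.

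To our knowledge, no earlier work bounds the objective loss for arbitrary constraints in terms of $W$ and $w$. Guarantees are known for particular structures, such as knapsack counting [10] and mixed-integer quadratic optimization [8]. Serra and Hooker [13] minimize diagrams that may admit additional solutions beyond a cost threshold, which leaves the bound unchanged. The closest lower bounds are those of Ajtai et al. [1] and Wang [14] for approximate counting by read-once branching programs. We borrow their device of labeling nodes by extreme path weights, and apply it to problems with many nested scales.

Two other ideas come from elsewhere. The random set used in Section 3 is the fractal percolation of Mandelbrot [12]. The recursive refinement in Section 4 resembles the adversaries used for online labeling [6] and quantile summaries [9], although a relaxed BDD is chosen with full knowledge of the instance. The proofs do not rely on results from these papers.

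Section 2 fixes notation and states the main theorems. Section 3 constructs strong relaxations, and Section 4 constructs problems that have none. Section 5 combines the two, and Section 6 concludes.

## 2 Fundamentals

### 2.1 Decision diagrams and bounds

A *constraint optimization problem* (COP) asks to maximize $f(x)=\sum_i c_ix_i$ over a nonempty set $S\subseteq\{0,1\}^n$. A BDD $B$ is a digraph with layers $L_1,\dots,L_{n+1}$, where $L_1=\{\mathbf r\}$ and $L_{n+1}=\{\mathbf t\}$. Each node of $L_i$, $i\le n$, has at most one 0-arc and at most one 1-arc, directed to $L_{i+1}$. The $\mathbf r$–$\mathbf t$ paths spell out a set $\mathrm{Sol}(B)\subseteq\{0,1\}^n$, and nodes on no such path are discarded. The *width* is $w(B)=\max_i|L_i|$. The BDD is *exact* if $\mathrm{Sol}(B)=S$ and *relaxed* if $\mathrm{Sol}(B)\supseteq S$.

Two conventions hold throughout. First, all BDDs for a COP use the ordering $x_1,\dots,x_n$. Second, a $\beta$-arc leaving $L_i$ has value $c_i\beta$, so the bound of $B$ is $z(B)=\max\{f(x):x\in\mathrm{Sol}(B)\}$. Some restriction on arc values is necessary, since otherwise a BDD of width one could give every path the optimal value. We write $\log$ for $\log_2$.

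### 2.2 Quality of a bound

Let $z^*$ be the optimal value and $z^0=\sum_i\max\{c_i,0\}$ the trivial bound. We assume that the *gap* $G=z^0-z^*$ is positive. The *improvement* and the *quality* of a relaxed BDD are
$$\mu(B)=z^0-z(B),\qquad q(B)=\mu(B)/G .$$
As an illustration, the example in Section 2.2 of [4] has $z^0=18$ and $z^*=11$. The relaxed BDD shown there has bound 13, and hence quality $5/7$.

Complementing a variable only exchanges arc labels. After complementing the variables with $c_i>0$ and replacing each $c_i$ by $|c_i|$, we may therefore assume that the COP is to *minimize* $cx$ with *costs* $c\ge0$. In this form, which all proofs use, $G$ is the optimal value and $\mu(B)$ is the length of a shortest $\mathbf r$–$\mathbf t$ path.

Our first result is the power law.

**Theorem 1** *(a) Let $0<\alpha<1$. Every COP with $n\ge2$ variables, integer coefficients, gap $G$ and an exact BDD of width at most $W$ has a relaxed BDD $B$ with*
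$$\mu(B)\ge G^\alpha/8\qquad\text{and}\qquad w(B)=O\big(\alpha^{-2}W^\alpha\log(nG)\big).$$

*(b) For all integers $D\ge1$ and $W\ge D+2$, there is such a COP with $n\le W^{4D}$ and $((W-1)/D)^D\le G\le W^D$ that has the following property. For every $0<\alpha<1$, each relaxed BDD with $\mu(B)\ge G^\alpha/8$ has width at least $W^\alpha/8-D$.*

For fixed $D$ and $\alpha$, the two widths differ by a factor $O(\log W)$.

For the second result, consider all COPs with at most $n$ variables, real coefficients and an exact BDD of width at most $W$. Let $\rho(n,W,w)$ be the infimum, over these COPs, of the best quality of a relaxed BDD of width at most $w$.

**Theorem 2** *Let $n$ be sufficiently large, $\log^2n\le W\le n^{1/5}$, $2\le w<W$ and $r=W-w$. Then, with absolute implied constants,*
$$\ln\frac1{\rho(n,W,w)}=\begin{cases}\Theta\left(\dfrac{\log^2n}{W}\right), & r\le\log n,\\[3mm] \Theta\left(\dfrac{\log n}{\log r}\,\ln\dfrac Ww\right), & r\ge\log^{3/2}n.\end{cases}$$
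*For $\log n<r<\log^{3/2}n$, the second expression is a lower bound up to a constant factor, and an upper bound up to a factor $O(\log\log n)$.*

Thus, in this range, the first node removed costs as much as the first $\log n$ nodes together, up to a constant factor.

## 3 Existence of strong relaxed BDDs

We relax a COP by merging distances from the root. The nodes of the resulting BDD are numbers, and they need not correspond to a partition of the exact nodes.

### 3.1 Potentials

A *potential* on an exact BDD $E$ is a function $\psi$ on its nodes such that $\psi(\mathbf r)=0$ and $\psi(u')\le\psi(u)+c_i\beta$ for every $\beta$-arc $(u,u')$ leaving $L_i$.

**Lemma 1** *If a potential $\psi$ takes at most $w$ values on each layer, then there is a relaxed BDD $B$ with $w(B)\le w$ and $\mu(B)\ge\psi(\mathbf t)$.*

*Proof* Let layer $i$ of $B$ be the set $\psi(L_i)$. Direct the $\beta$-arc of a node $y$ in this layer to the largest element of $\psi(L_{i+1})$ that is at most $y+c_i\beta$. Omit the arc if there is no such element.

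By induction, whenever a feasible solution is at node $u$ of $E$, it is at a node $y\ge\psi(u)$ of $B$. Hence $B$ is relaxed. Along each arc the node value rises by at most the cost of the arc, so every $\mathbf r$–$\mathbf t$ path costs at least $\psi(\mathbf t)$. □

Suppose that the costs are integers and that every feasible solution costs at least $G$, a positive integer. Let $\phi(u)$ be the minimum of $G$ and the distance from $\mathbf r$ to $u$ in $E$. For $J\subseteq\{1,\dots,G\}$, define
$$\psi_J(u)=|J\cap\{1,\dots,\phi(u)\}|.\tag{1}$$
The map $y\mapsto|J\cap\{1,\dots,y\}|$ is nondecreasing and 1-Lipschitz, so $\psi_J$ is a potential, with $\psi_J(\mathbf t)=|J|$.

The consecutive values $y<y'$ of $\phi$ on a layer define at most $w(E)-1$ disjoint sets $\{y+1,\dots,y'\}$, which we call the *steps* of the layer. The number of values of $\psi_J$ on the layer is one more than the number of steps that meet $J$. We therefore need a large set $J$ that meets few steps of every layer.

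### 3.2 A percolation estimate

Declare each vertex of a finite complete binary tree *open* with probability $p$, independently. A vertex is *live* if it and all its ancestors are open.

**Lemma 2** *Let $1/2<p<1$ and $\Lambda\ge1$, and let $d\ge0$ be an integer. If $X$ is the number of live vertices in a fixed set $T$ of at most $m$ vertices, then*
$$\Pr\left[X\ge p^d\left(m+\frac{6\Lambda\,2^d}{(2p-1)^2}\right)\right]\le e^{-\Lambda}.$$

*Proof* If a vertex of $T$ has its parent outside $T$, replacing it by that parent cannot decrease $X$. We may thus assume that $T$ is a subtree containing the root. For $\lambda>0$, let $M(T)=\ln\mathbb E\,e^{\lambda X}$. Let $T_1,T_2$ be the two possibly empty subtrees of $T$ below its root, each regarded as a tree with its own root. Then
$$M(\emptyset)=0,\qquad M(T)=g\big(\lambda+M(T_1)+M(T_2)\big),\qquad g(s)=\ln(1-p+pe^s).$$
The function $g$ is increasing and convex, and $g(0)=0$. For $s\ge0$, the convexity of $u\mapsto p^{-u}$ on $[0,1]$ gives
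$$g'(s)=\frac1{1+(p^{-1}-1)e^{-s}}\le p^{e^{-s}}\le\min\{1,p^{1-s}\}.\tag{2}$$

Define $H_0=0$, $s_j=\lambda+2H_j$, $H_{j+1}=g(s_j)$ and $\sigma_j=(H_{j+1}-H_j)/2^j$. Also put $s_{-1}=0$ and $\sigma_{-1}=\lambda$. For $j\ge0$ we have $s_j-s_{j-1}=2^j\sigma_{j-1}$ and $2^j\sigma_j=g(s_j)-g(s_{j-1})$. Induction and convexity give
$$0\le\sigma_j\le g'(s_j)\,\sigma_{j-1}.\tag{3}$$
Let $H$ be the function on $[1,\infty)$ that interpolates linearly between the values $H(2^j)=H_j$. Its slopes are the $\sigma_j$, so it is nondecreasing and concave.

**Claim** $M(T)\le H(|T|+1)$.

For $j\ge1$, the function $N\mapsto g(\lambda+2H(N/2))$ is convex on $[2^j,2^{j+1}]$ and agrees with $H$ at both endpoints. It is therefore at most $H(N)$ for all $N\ge2$. For nonempty $T$, put $N=|T|+1=(|T_1|+1)+(|T_2|+1)$. Induction and the concavity of $H$ give $M(T)\le g(\lambda+2H(N/2))\le H(N)$, proving the claim.

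By continuity we may choose $\lambda$ so that $s_0+\dots+s_d=1$. Then (2) and (3) give $\sigma_j\le\lambda p^j$ for $0\le j\le d$. Consequently, for these $j$,
$$s_j\le\lambda+2\lambda\,\frac{(2p)^j-1}{2p-1}\le\frac{2\lambda(2p)^j}{2p-1}.$$
Summing over $j$ yields $1/\lambda\le4(2p)^d/(2p-1)^2$.

Finally, $H_d\le s_d/2\le1/2$, so the claim and concavity give
$$M(T)\le H_d+\sigma_d(m+1-2^d)\le\tfrac12+\lambda p^dm .$$
The threshold in the lemma is at least $p^dm+3\Lambda/(2\lambda)$. By Markov's inequality, it is reached with probability at most $e^{1/2-3\Lambda/2}\le e^{-\Lambda}$. □

### 3.3 Relaxation by a random set

**Theorem 3** *Consider a COP with at most $n$ variables, $n\ge2$, integer costs and an exact BDD of width at most $W$. Suppose that every feasible solution costs at least $G$, where $G$ and $L$ are integers with $1\le G\le2^L$. Let $1/2<p<1$, let $d\ge0$ be an integer, and put $\Lambda=\ln(2^{L+1}n^2)$. Then there is a relaxed BDD $B$ with*
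$$\mu(B)\ge\Big(1-\frac1n\Big)p^{L+1}G,\qquad w(B)<1+p^d\left(W-1+\frac{6\Lambda\,2^d}{(2p-1)^2}\right).$$

*Proof* Number the leaves of the complete binary tree of depth $L$ from left to right. Let $J$ be the set of live leaves in $\{1,\dots,G\}$, so that $\mathbb E|J|=p^{L+1}G$.

Fix a layer, and associate with each step the lowest common ancestor of its leaves. This ancestor is either the only leaf of the step, or an inner vertex such that the step contains the last leaf below its left child. Since the steps are disjoint, their ancestors are distinct. If a step meets $J$, its ancestor is live.

Lemma 2 with $m=W-1$ now shows that $\psi_J$ violates the stated width on this layer with probability at most $e^{-\Lambda}$. The probability of a violation on some layer is thus at most $ne^{-\Lambda}\le p^{L+1}/n$. As $|J|\le G$, the outcomes without a violation contribute at least $(1-1/n)p^{L+1}G$ to $\mathbb E|J|$. One of them has $|J|$ at least this large, and Lemma 1 applies. □

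The theorem can also be used to compress a relaxed BDD, by regarding its solutions as the feasible set.

## 4 Limits on relaxed BDDs

This section shows that the losses above are unavoidable. We first reduce the task to a question about sequences of subdivisions of an interval, and then construct two families of sequences.

### 4.1 Ladder problems

Fix an integer $G\ge2$. A *frame* is a set $F\subseteq\{0,\dots,G\}$ that contains $0$ and $G$. Its *cells* are the intervals between consecutive points.

**Lemma 3** *Let $F_1,\dots,F_T$ be frames with at most $W$ points each. There is a COP with at most $TW^2G$ variables, integer costs, optimal value $G$ and an exact BDD of width at most $W$, with the following property. Every relaxed BDD $B$ of width at most $w$ induces functions $\psi_\tau:F_\tau\to\mathbb Z$ such that:*

- **(P1)** $\psi_\tau(0)=0$, *and* $0\le\psi_\tau(y')-\psi_\tau(y)\le y'-y$ *for* $y\le y'$ *in* $F_\tau$;
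- **(P2)** $\psi_{\tau+1}(y)\le\psi_\tau(y)$ *for* $y\in F_\tau\cap F_{\tau+1}$;
- **(P3)** $\psi_\tau$ *takes at most $w$ values;*
- **(P4)** $\mu(B)\le\psi_T(G)$.

*Proof* A *pass* over a frame consists of one variable for each cell, from bottom to top, with cost equal to the length of the cell. The COP has $WG$ passes over $F_1$, then $WG$ passes over $F_2$, and so on, followed by one last variable of cost $G$.

An assignment moves a token that starts at $0$. At the start of a pass, the token drops to the highest point of the frame that is not above it. The variable of a cell $[y,y']$ moves the token to $y'$ if the variable equals 1 and the token is at $y$. Otherwise it has no effect. Setting the last variable to 1 moves the token to $G$ from anywhere. An assignment is feasible if the token ends at $G$.

The token never rises by more than the cost paid, and the last variable alone is feasible, so the optimal value is $G$. The positions of the token form an exact BDD of width at most $W$.

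Every assignment to the first $i$ passes has a feasible completion, and therefore reaches a node of $B$. For a point $y$ in the frame of pass $i$, consider the assignments to these passes that leave the token at $y$ or higher. Such assignments exist, since the token can wait at $0$ and climb during pass $i$. Let $\psi^i(y)$ be the least distance from $\mathbf r$ in $B$ to a node reached by one of them. Then $\psi^i$ is nondecreasing, takes at most $w$ values, and satisfies $0\le\psi^i(y)\le y$.

Let $y$ lie in the frames of passes $i$ and $i+1$, and let $y'\ge y$ lie in the latter. Extend an assignment attaining $\psi^i(y)$ by selecting exactly the cells inside $[y,y']$ in pass $i+1$. The token ends at $y'$ or higher, and the added arcs of $B$ cost $y'-y$. Hence
$$\psi^{i+1}(y')\le\psi^i(y)+y'-y.\tag{4}$$

During the passes over $F_\tau$, the function $\psi^i$ is pointwise nonincreasing in $i$. The sum of its values is an integer between $0$ and $(W-1)G$. Two consecutive passes therefore have the same function, and we take this function as $\psi_\tau$.

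Properties (P1)–(P3) follow from (4) and the preceding observations. For (P4), extend an assignment attaining $\psi_T(G)$ by zeros. The result is feasible, and the added arcs cost nothing. □

Call an interval with endpoints in $F_\tau$ *flat* in that frame if $\psi_\tau$ agrees at its endpoints. By (P1) and (P3), each frame has at most $w-1$ cells that are not flat.

A *run* is a sequence $\mathcal R=(F_\sigma,\dots,F_\tau)$ of consecutive frames. For an interval $I=[y,y']$ whose endpoints lie in every frame of $\mathcal R$, define its *cost* and *saving* by
$$\operatorname{cost}_{\mathcal R}(I)=\psi_\tau(y')-\psi_\sigma(y),\qquad\operatorname{sav}_{\mathcal R}(I)=|I|-\operatorname{cost}_{\mathcal R}(I).$$
For the run consisting of all frames, $\mu(B)\le\operatorname{cost}([0,G])$. Two rules follow from (P1) and (P2).

- **(R1)** The saving in a run is at least the saving in any subrun. In particular, it is nonnegative, and it is at least the total length of any nonoverlapping subintervals of $I$ that are flat in a single frame of the run.
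- **(R2)** Let $I$ be cut into $I_1,\dots,I_b$ from bottom to top, at points common to all frames of $\mathcal R$. If $\mathcal R_1,\dots,\mathcal R_b$ are disjoint subruns occurring in this order, then $\operatorname{sav}_{\mathcal R}(I)\ge\sum_j\operatorname{sav}_{\mathcal R_j}(I_j)$.

The order in (R2) matters. Savings can be added only if they occur from bottom to top, which is why the constructions below repeat themselves.

### 4.2 Removing many nodes

Algorithm 1 has integer parameters $b\ge2$, $h\ge1$, $R\ge2b$ and $0\le s\le k$, where $k=bh$.

**Algorithm 1** SWEEP$(F,I,\ell)$, where $F$ divides $I$ into $k$ equal cells

```
1: if ℓ = 1 then
2:     output F together with the midpoints of the s lowest cells in I
3: else
4:     cut I into b equal blocks I_1, ..., I_b, from bottom to top
5:     for i = 1, ..., R do                                  ▷ sweep i
6:         for j = 1, ..., b do
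7:             F' ← F with each cell in I_j cut into b equal cells
8:             SWEEP(F', I_j, ℓ − 1)
```

The initial call has $I=[0,G]$ and $\ell=D$. It outputs $(bR)^{D-1}$ frames, each with $h(D(b-1)+1)+s$ cells.

In a call with $\ell\ge2$, write $\operatorname{cost}_i$ and $\operatorname{sav}_i$ for the cost and saving in sweep $i$. By (R2), for each offset $o\in\{0,\dots,R-b\}$,
$$\operatorname{sav}(I)\ge\sum_{j=1}^b\operatorname{sav}_{o+j}(I_j),\qquad\text{or equivalently}\qquad\operatorname{cost}(I)\le\sum_{j=1}^b\operatorname{cost}_{o+j}(I_j).$$
Each pair $(i,j)$ occurs for at most one offset, and for exactly one if $b\le i\le R-b+1$. Averaging over the offsets gives
$$\operatorname{cost}(I)\le\frac R{R-b+1}\,\max_i\sum_j\max\{0,\operatorname{cost}_i(I_j)\},\tag{5}$$
$$\operatorname{sav}(I)\ge\frac{R-2b+2}{R-b+1}\,\min_i\sum_j\operatorname{sav}_i(I_j).\tag{6}$$

**Theorem 4** *Let $D\ge1$ and $W\ge D+2$ be integers. There is a COP with at most $W^{4D}$ variables, integer costs, $((W-1)/D)^D\le G\le W^D$ and an exact BDD of width at most $W$, such that every relaxed BDD of width $w$ has quality at most*
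$$\Big(\frac{w+D}{W}\Big)^D.$$

*Proof* Take $h=1$, $s=0$, $b=k=\lfloor(W-2)/D\rfloor+1$, $R=kW$ and $G=k^D$. Then $2\le k<W$ and $Dk\ge W-1$. There are at most $W^{3(D-1)}$ frames, each with $D(k-1)+2\le W$ points, so Lemma 3 gives a COP of the stated size.

If $w=1$, all cells are flat and $\mu(B)=0$. If $w+D>W$, there is nothing to prove. Assume otherwise, and put $\kappa=W/(W-1)$, which bounds the factor in (5).

**Claim** *If every frame output by SWEEP$(F,I,\ell)$ has at most $v\ge1$ non-flat cells in $I$, then*
$$\operatorname{cost}(I)\le|I|\left(\frac\kappa k\Big(1+\frac{v-1}\ell\Big)\right)^\ell.$$

For $\ell=1$ the cost is at most $v|I|/k$. For $\ell\ge2$, fix a sweep, and let $a$ be the number of blocks that are flat in none of its frames. By (R1), the other blocks have nonpositive cost in this sweep, so suppose that $a\ge1$.

Each of the $a$ blocks contains a non-flat cell in every frame of the sweep. Thus $a\le v$, and each of them contains at most $v-a+1$ such cells. By induction and (R1), the sum in (5) is at most
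$$a\,\frac{|I|}k\left(\frac\kappa k\Big(1+\frac{v-a}{\ell-1}\Big)\right)^{\ell-1}\le|I|\,\frac{\kappa^{\ell-1}}{k^\ell}\Big(1+\frac{v-1}\ell\Big)^\ell,$$
where the last step is the inequality of arithmetic and geometric means. The claim follows from (5).

With $\ell=D$ and $v=w-1$, we obtain
$$q(B)^{1/D}\le\frac{\kappa(w+D-2)}{Dk}\le\frac{W(w+D-2)}{(W-1)^2}\le\frac{w+D-2}{W-2}\le\frac{w+D}W .\qquad\square$$

When the number $r$ of nodes removed is much smaller than $W$, the same algorithm can accommodate more scales by using fewer blocks.

**Theorem 5** *Let $D\ge1$, $r\ge D+1$ and $W>D^2r$ be integers. There is a COP with at most $2W^3r^{4(D-1)}$ variables and an exact BDD of width at most $W$, such that every relaxed BDD of width at most $W-r$ has quality at most $1-rD/(11W)$.*

*Proof* Take $b=r$ and $R=(D+1)r$, and let $m=D(r-1)+1\le Dr$. Write $W-1=hm+s$ with $0\le s<m$. Then $h\ge D$, so $s<Dr\le k$. Also $k<W$, and $k\le2W/D$ because $m\ge Dr/2$.

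With $G=2kr^{D-1}$, all points are integers. There are at most $r^{3(D-1)}$ frames, each with exactly $W$ points, and Lemma 3 gives a COP of the stated size. The factor $\kappa$ in (6) satisfies $1-1/D\le\kappa\le1$.

**Claim** *If every frame output by SWEEP$(F,I,\ell)$ has at least $r'$ flat cells in $I$, where $0\le r'\le r$, then $\operatorname{sav}(I)\ge\kappa^{\ell-1}r'|I|/(2k)$.*

For $\ell=1$, every cell in $I$ has length at least $|I|/(2k)$, so (R1) applies. For $\ell\ge2$, fix a sweep $i$. Let $u_j$ be the largest number of cells of $F$ in $I_j$ that are flat in a single frame of this sweep. Put $u=\sum_ju_j$ and $r''=\max\{0,r'-u\}$.

By (R1), $\operatorname{sav}_i(I_j)\ge u_j|I|/k$. Moreover, every frame of the recursive call on $I_j$ has at most $u$ flat cells in $I$ outside $I_j$, and hence at least $r''$ in $I_j$. Induction gives
$$\operatorname{sav}_i(I_j)\ge\xi:=\kappa^{\ell-2}\,\frac{r''|I|}{2kr}.$$
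Note that $\xi\le|I|/(2k)$. Using the first estimate if $u_j\ge1$ and the second if $u_j=0$, we find that $\operatorname{sav}_i(I_j)\ge\xi+u_j|I|/(2k)$. The sum over the $r$ blocks is at least $\kappa^{\ell-2}r'|I|/(2k)$, and (6) proves the claim.

Every frame has at least $r$ flat cells. Since $\kappa^{D-1}\ge1/e$, we conclude that
$$1-q(B)\ge\frac{r}{2ek}\ge\frac{rD}{11W}.\qquad\square$$

### 4.3 Removing one node

In the previous constructions, a relaxation can save one node by making a single cell flat at the coarsest scale. The next construction forces it to pay at many scales.

**Theorem 6** *Let $D\ge1$ and $W\ge\max\{3,D^2\}$ be integers. There is a COP with at most $4\cdot32^DW^4$ variables and an exact BDD of width at most $W$, such that every relaxed BDD of width less than $W$ has quality at most $1-D^2/(256W)$.*

The frames are generated by Algorithm 2. Each call offers two ways to obtain a saving. If refining the cells produces a flat one, its length is added to the savings obtained before and after the refinement. If it does not, the refinement has used up width at no benefit to the relaxation.

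**Algorithm 2** ZOOM$(F,I,\ell)$, where $|F|<W$ and $F$ divides $I$ into $k$ equal cells, $k$ a power of two

```
1: if ℓ = 0 then return the single frame F
2: if k = 1 then Z ← the empty sequence
3: else Z ← ZOOM(F, lower half of I, ℓ − 1), ZOOM(F, upper half of I, ℓ − 1)
4: F' ← F together with the midpoints of all its cells in I
5: if |F'| < W then M ← ZOOM(F', I, ℓ)
6: else M ← a single frame F'' with F ⊂ F'' ⊆ F' and |F''| = W
7: return Z, M, Z
```

The recursion terminates because $\ell+W-|F|$ decreases. Every frame returned by a call contains $F$ and has at most $W$ points.

*Proof of Theorem 6* Let $G=2^{D+1+\lfloor\log W\rfloor}$, and apply Lemma 3 to the frames returned by ZOOM$(\{0,G\},[0,G],D)$.

*Size.* Counting the two copies of $Z$ separately, a call makes at most four *halving* calls (line 3) and one *refining* call (line 5). A chain of nested calls contains at most $D$ halving calls. These halve $k$, the refining calls double it, and $k<W$ throughout. The chain therefore contains at most $D+\lfloor\log W\rfloor$ refining calls. In particular, all points are integers.

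Give the initial call weight 1. Give each halving call $1/8$ of the weight of its caller, and each refining call $1/2$. Give a frame created in line 1 or line 6 half the weight of its call. The frames have total weight at most 1, and each has weight at least $1/(2\cdot16^DW)$. Hence $T\le2\cdot16^DW$, and $TW^2G\le4\cdot32^DW^4$.

*Savings.* Fix a relaxed BDD of width less than $W$. Let $K$ be the power of two with $8W/D\le K<16W/D$, and put $\eta=1/(8K)$. To a call ZOOM$(F,I,\ell)$ assign the number
$$\delta=\eta\left(\ell-\frac{4(W-|F|)}K\right).$$
Since $K\ge8D$, we always have $\delta\le1/4$. An *end segment* of $I$ is a possibly degenerate subinterval that has its endpoints in $F$ and contains an endpoint of $I$.

**Claim** *Suppose that $k\le K$ and that no cell of $F$ is flat in any frame returned by the call. Then, in the run formed by these frames:*

*(i) if $k<K$, then $\operatorname{sav}(I)\ge\delta|I|$;*

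*(ii) $\operatorname{sav}(I')\ge\delta|I'|-2\eta|I|$ for every end segment $I'$ of $I$.*

We use induction on $\ell+W-|F|$. If $\ell=0$, then $\delta<0$ and both statements follow from (R1). Let $\ell\ge1$.

Suppose first that $k\ge2$. We show that (ii) holds within each copy of $Z$. The two halving calls satisfy the hypothesis, have $k/2<K$ cells, and are assigned the number $\delta-\eta$. An end segment of $I$ is either an end segment of one half, or the union of one half with an end segment of the other. Induction and (R2) give
$$\operatorname{sav}_Z(I')\ge(\delta-\eta)|I'|-2\eta\frac{|I|}2\ge\delta|I'|-2\eta|I|.\tag{7}$$
This proves (ii) for $k\ge2$. For $k=1$, (ii) follows from (i). It remains to prove (i), so let $k\le K/2$.

*Case 1: one half of a cell $A\subseteq I$ of $F$ is flat in some frame of $M$.* Then $\operatorname{sav}_M(A)\ge|I|/(2k)$, which suffices if $k=1$. If $k\ge2$, apply (7) to the part of $I$ below $A$ in the first copy of $Z$, and to the part above $A$ in the second copy. By (R2),
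$$\frac{\operatorname{sav}(I)}{|I|}\ge\delta\Big(1-\frac1k\Big)-4\eta+\frac1{2k}\ge\delta+\frac1{4k}-\frac1{2K}\ge\delta .$$

*Case 2: no such half is flat in any frame of $M$.* A frame with $W$ points has a flat cell, whereas each cell of $F''$ is a cell of $F$ or such a half. So $M$ does not come from line 6. It comes from the refining call, and no cell of $F'$ is flat in any of its frames.

That call has $2k$ cells and is assigned the number $\delta+4\eta k/K$. If $2k<K$, statement (i) for that call gives the result. If $2k=K$, its number is $\delta+2\eta$, and statement (ii) with $I'=I$ gives the result. This proves the claim.

Finally, consider the initial call. If $[0,G]$ is flat in some frame, then $\mu(B)=0$. Otherwise (i) applies, and
$$1-q(B)\ge\frac1{8K}\Big(D-\frac{4W}K\Big)\ge\frac D{16K}\ge\frac{D^2}{256W}.\qquad\square$$

## 5 The tradeoff between width and bound

We now derive the main results.

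*Proof of Theorem 1* For (a), apply Theorem 3 with $p=2^{\alpha-1}$, $L=\lceil\log G\rceil$ and $d=\lceil\log W\rceil$. Then
$$\mu(B)\ge\tfrac12(4G)^{\alpha-1}G\ge G^\alpha/8 .$$
The bound on the width follows from $(2p)^d\le2W^\alpha$, $2p-1\ge\alpha\ln2$ and $\Lambda=O(\log(nG))$.

For (b), take the COP of Theorem 4. If $\mu(B)\ge G^\alpha/8$, then
$$\Big(\frac{w(B)+D}W\Big)^D\ge\frac{G^{\alpha-1}}8\ge\frac{W^{(\alpha-1)D}}8 ,$$
and hence $w(B)+D\ge W^\alpha/8$. □

The guarantee behind Theorem 2 holds in a wider range, and we state it separately.

**Proposition 1** *For $2\le w<W\le n$ and $r=W-w$,*
$$\ln\frac1{\rho(n,W,w)}=O\left(\frac{\log n}{\log(2+r/\log n)}\,\ln\frac{W+\log n}w\right).$$

*Proof* Let $L=\lceil2\log n\rceil$, scale the costs so that the optimal value is $2^L$, and round them down to integers. Every feasible solution still costs at least $G:=2^L-n\ge(1-1/n)2^L$. Any lower bound for the rounded costs is also valid for the scaled costs.

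Put $r^*=\max\{r,\log n\}$ and $d=\max\{1,\lfloor\log(r/\log n)\rfloor\}$, so that $2^d\log n\le2r^*$. Define $p$ by
$$p^d=\frac{w-1}{W-1+192\,r^*}.$$

Suppose that $p\ge3/4$. In Theorem 3 we have $\Lambda\le\ln(4n^4)\le4\log n$, so $6\Lambda2^d/(2p-1)^2\le192\,r^*$. The theorem gives width at most $w$ and quality at least $(1-1/n)^2p^{L+1}$.

If $p<3/4$, use (1) with $J=\{1\}$ instead. This gives width at most 2 and quality at least $2^{-L}\ge p^{3L}$.

In both cases, $\ln(1/\rho)\le3L\ln(1/p)+O(1/n)$. Now
$$p^{-d}\le1+\frac{386\,r^*}w\le\Big(1+\frac{r^*}w\Big)^{386}\le\Big(\frac{W+\log n}w\Big)^{386},$$
and $d=\Theta(\log(2+r/\log n))$. The term $O(1/n)$ is absorbed because $W\le n$. □

*Proof of Theorem 2* We begin with the upper bounds on $\ln(1/\rho)$. If $r\le\log n$, then $w\ge W/2$ and Proposition 1 gives $O(\log^2n/W)$.

If $r>\log n$, then $\ln((W+\log n)/w)\le2\ln(W/w)$. For $r\ge\log^{3/2}n$ we also have $\log(r/\log n)\ge\frac13\log r$, which gives the stated bound. In the remaining range, replacing $\log(2+r/\log n)\ge1$ by $\log r=O(\log\log n)$ costs a factor $O(\log\log n)$.

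We turn to the lower bounds. For $r\le\log n$, apply Theorem 6 with $D=\lfloor(\log n)/30\rfloor$. The COP has at most $4n^{1/6}n^{4/5}\le n$ variables, and $\ln(1/\rho)=\Omega(\log^2n/W)$.

Next let $r>\log n$ and $W>r^3$. Apply Theorem 5 with $D=\lceil\log n/(20\log r)\rceil$. Its hypotheses hold because $D+1\le\log n<r$, and the COP has at most $2n^{4/5}\le n$ variables. Since $\ln(W/w)\le2r/W$,
$$\ln\frac1\rho\ge\frac{rD}{11W}=\Omega\Big(\frac{\log n}{\log r}\ln\frac Ww\Big).$$

Finally, let $r>\log n$ and $W\le r^3$. Apply Theorem 4 with $D=\lfloor\log n/(4\log W)\rfloor\ge1$. Then $D=\Omega(\log n/\log r)$ and $D\le\frac14\min\{r,\sqrt W\}$.

If $w\ge W/2$, then
$$\ln\frac W{w+D}\ge\frac{3r}{4W}\ge\frac38\ln\frac Ww .$$
If $w<W/2$, then
$$\frac{w+D}W\le\frac wW+\frac1{4\sqrt W}\le\sqrt{\frac wW}.$$
In both cases $\ln(1/\rho)\ge\frac D3\ln(W/w)$, as required. □

## 6 Conclusions

For linear objectives and a fixed variable ordering, this paper relates the best bound available at a given width to the width of the exact BDD. With integer coefficients, the relation is a power law whose exponent is tight. For $\log^2n\le W\le n^{1/5}$, a single node is worth a $\Theta(\log^2n/W)$ fraction of the gap in the worst case.

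Three questions remain open. Theorem 2 leaves a factor $O(\log\log n)$ when between $\log n$ and $\log^{3/2}n$ nodes are removed. Our relaxations are built from a known BDD, so the results do not say how closely top-down compilation can approach them. Finally, the limits of Section 4 are proved only for the given ordering, and we do not know how much a relaxation can gain by choosing its own.
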